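# Solving bi-Lipschitz semialgebraic equations exactly with polynomially many function values

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $F$ be an unknown member of a known semialgebraic family of maps in $n$ variables. Suppose that $F$ is bi-Lipschitz, with condition number $\kappa$, on a cube that is large enough relative to the residual at its centre. We prove that a deterministic method finds the zero of $F$ exactly from $\sigma^{O(1)}\log(2\kappa)$ exact function values. Here $\sigma$ bounds the number of variables and parameters, and the logarithms of the number and degrees of the defining polynomials. The bound is independent of the parameter values and of the position of the kinks, and a multiple of $\sigma\log\kappa$ values can be necessary. For bi-Lipschitz compositions of unknown $C^{1,1}$ maps with known Lipschitz semialgebraic maps, we obtain Q-quadratic convergence under a condition of Kantorovich type, with a bound of the same form on the number of values per step. Only function values are counted; no polynomial bound is claimed for the arithmetic.

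## 1. Introduction

The secant method solves a nonsingular system of $n$ linear equations exactly from $n+1$ function values in general position [22], and Broyden's method needs at most $2n$ steps [7]. Since a smooth map is affine up to a second order error, exactness on linear problems leads to fast convergence on smooth ones. This paper establishes counterparts of both facts for nonsmooth equations.

Our starting point is the work of Potra, Qi and Sun [15], who sought to replace the generalized Jacobians of the semismooth Newton method [16, 17] by function values. In one dimension they proved that the classical secant method remains superlinearly convergent, in a multistep sense, at a kink with nonzero lateral derivatives. When the function consists of two linear pieces meeting at the zero, their argument gives finite termination. In $n$ dimensions they treated compositions of one smooth and one nonsmooth map, using separate values of the smooth map and a generalized derivative of the nonsmooth one. They left open the case in which only values of the whole map are available.

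Other methods also rely on access to the inner structure. This is true of the quasi-Newton methods of Sun and Han [21], of Robinson's method of point-based approximations [19], and of the piecewise linear secant method of Griewank et al. [8], which reads the intermediate results of the evaluation program.

We allow only values of $F$, and we replace affine maps by an arbitrary semialgebraic family. Examples are reformulations of linear, polynomial and semidefinite complementarity problems, ReLU networks with unknown weights, and all maps computed by programs of a given length using $+,-,\times,/,\sqrt{\ }$ and $\max$. Such a map can have exponentially many smooth pieces, of arbitrarily small diameter.

For an analytic family with $d$ parameters, $2d+1$ generic values determine the map (Sontag [20]), and hence its zero. This approach fails in the presence of kinks. No finite set of values distinguishes the identity from all the other functions $x+\frac12\max\{0,w-|x-t|\}$. The search methods known to us have a cost that grows with the accuracy, as in the algorithm of Chen, Li and Yannakakis for contractions [4], or with the bit length of the solution, as in the search for rational numbers [14]. We show that, for bi-Lipschitz maps, the zero can be determined from a bounded number of values even though the map cannot. We know of no earlier bound of this kind for general semialgebraic families.

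In section two we prove the geometric lemma on which the results rest. It is in the spirit of Yomdin's estimates for near-critical values [23]. Section three gives two search procedures. The first adapts the halving algorithm of learning theory [11], which Komargodski, Naor and Yogev [10] used for discrete search problems with a short description. The second is a median search, as in Megiddo's parametric search [13].

Section four contains the main result, Theorem 4.3: a bi-Lipschitz member of a family of size $\sigma$ is solved exactly with $\sigma^{O(1)}\log(2\kappa)$ exact values. Consequently a single method solves every globally bi-Lipschitz equation computed by an unknown program of length $s$ with $(s+\log 2\kappa)^{O(1)}$ values. We also prove a lower bound. When only the B-differential at the zero is nonsingular, we obtain local finite termination with a bound exponential in $n$.

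In section five the map need only be close to a continuous family, and its values may be inexact. This yields a Q-quadratically convergent method for bi-Lipschitz compositions of $C^{1,1}$ and Lipschitz semialgebraic maps. In contrast to the semismooth Newton method, its region of convergence does not shrink when a kink approaches the solution.

## 2. Some properties of semialgebraic and regular maps

Throughout, $\|\cdot\|$ is the maximum norm, $B(x,r)$ is the closed cube with centre $x$ and radius $r$, and logarithms have base 2. A *method* is a deterministic rule that chooses each point of evaluation, and its output, from the values already received. Computation with real numbers is exact and is not counted.

Let $\sigma\ge2$. A set in $\mathbb R^k$ has *size at most $\sigma$* if $k\le\sigma$ and membership in it is determined by the signs of at most $2^\sigma$ polynomials of degree at most $2^\sigma$. The coefficients are arbitrary real numbers. The size of a map is the size of its graph. We write $\mathrm{poly}(\sigma)$ for a quantity bounded by $\sigma^C$, where $C$ is an absolute constant.

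We use the basic facts on dimension, cell decomposition and piecewise smoothness of semialgebraic sets and maps [2], together with two quantitative results.

**Lemma 2.1** ([18]; [1, Chapters 7 and 14])

*(i) Suppose that a set is defined by a prenex first order formula with at most $\sigma$ variables, $\omega$ blocks of quantifiers, and at most $2^\sigma$ polynomials of degree at most $2^\sigma$. Then it has size at most $\sigma^{C(\omega)}$.*

*(ii) Any $m$ polynomials of degree at most $D$ in $d$ variables realize at most $(CmD)^d$ sign vectors, with $C$ an absolute constant.*

Each construction below uses a bounded number of nested applications of (i), with bounded $\omega$. Sizes therefore remain $\mathrm{poly}(\sigma)$, whatever real constants occur in the definitions.

**Lemma 2.2** *(i) Let $I\subset\mathbb R$ and let $\psi:I\to\mathbb R$ have size at most $\sigma$. Then $I$ can be partitioned into at most $2^{\mathrm{poly}(\sigma)}$ points and open intervals such that $\psi$ is $C^1$ and monotone on each interval.*

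*(ii) Let $S\subset\mathbb R\times\mathbb R^k$ have size at most $\sigma$, and let $I$ be its projection on $\mathbb R$. Then there is a map $w$ of size $\mathrm{poly}(\sigma)$ with $(t,w(t))\in S$ for all $t\in I$.*

*Proof.* (i) Let $U$ consist of the interior points of $I$ near which $\psi$ is $C^1$ and $\psi'$ has constant sign ($+$, $-$ or $0$). The set $I\setminus U$ is finite. Both $U$ and $I\setminus U$ are subsets of $\mathbb R$ of size $\mathrm{poly}(\sigma)$, so they have at most $2^{\mathrm{poly}(\sigma)}$ components.

(ii) Let $S'$ consist of the points $(t,w,z)$ such that $(t,w)\in S$, $z\ge0$, and $z|\pi(t,w)|\ge1$ for each defining polynomial $\pi$ that does not vanish at $(t,w)$. This set projects onto $S$. It is a finite union of closed sets, one for each sign vector. In its fibre over $t\in I$, choose the lexicographically first point among those of least norm, and apply Lemma 2.1(i). □

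A semialgebraic map of an open interval will be called a *curve*. It is $C^1$ except at finitely many points, and a prime denotes differentiation along it.

**Lemma 2.3** *Let $\xi:W\to\mathbb R$ and $v:W\to\mathbb R^m$ have size at most $\sigma$. Suppose that along every curve in $W$, except at finitely many points,*
$$|\xi'|\le\|v'\|_1. \tag{2.1}$$
*Then there are a number $A=2^{\mathrm{poly}(\sigma)}$ and a set $Z\subset\mathbb R$ of at most $A$ points such that*
$$\operatorname{dist}(\xi(w),Z)\le A\|v(w)\|\qquad\text{for all }w\in W.$$

*Proof.* For $r>0$ let $I_r=\{\xi(w):\|v(w)\|\le r\}$. By Lemma 2.2(ii) there is a map $w:I_r\to W$ of size $\mathrm{poly}(\sigma)$ with $\xi(w(t))=t$ and $\|v(w(t))\|\le r$. Each function $v_l(w(t))$ has at most $N=2^{\mathrm{poly}(\sigma)}$ monotone $C^1$ pieces, where $N$ is independent of $r$. By (2.1), the measure of $I_r$ is at most
$$\sum_{l=1}^m\int_{I_r}\Big|\frac{d}{dt}v_l(w(t))\Big|\,dt\le 2mNr .$$

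Define $\psi(t)=\inf\{\|v(w)\|:\xi(w)=t\}$ on $\xi(W)$, and apply Lemma 2.2(i) to $\psi$. Let $Z$ consist of the points of the partition and the finite endpoints of its intervals.

Suppose that $t$ lies in one of these intervals. On the part of the interval to one side of $t$ we have $\psi\le\psi(t)$. That part is contained in $I_r$ for every $r>\psi(t)$, so its length is at most $2mN\psi(t)$. Hence $\operatorname{dist}(t,Z)\le2mN\psi(t)$. Since $\psi(\xi(w))\le\|v(w)\|$, the lemma follows. □

We shall also need the following consequence of Borsuk's theorem.

**Lemma 2.4** *Let $g:B(z,r)\to\mathbb R^n$ be continuous, with $\|g(u)-g(\bar u)\|\ge\|u-\bar u\|-\theta$ for all $u,\bar u$. If $\|g(z)\|<r-\theta$, then $g$ has a zero.*

*Proof.* For $\|u\|=r$ and $0\le t\le1$, the vector
$$g\Big(z+\frac{u}{1+t}\Big)-g\Big(z-\frac{tu}{1+t}\Big)$$
has norm at least $r-\theta>0$. At $t=1$ it is an odd function of $u$, so its degree is odd [6, §4]. The same is therefore true of $g(z+u)-g(z)$. The homotopy $g(z+u)-t\,g(z)$ does not vanish for $\|u\|=r$, so $g$ has nonzero degree. □

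We call $F$ *regular* on a set, with constants $\mu>0$ and $\kappa\ge1$, if on that set
$$\mu\|x-\bar x\|\le\|F(x)-F(\bar x)\|\le\kappa\mu\|x-\bar x\|. \tag{2.2}$$
By Clarke's inverse function theorem [5], a locally Lipschitz map is regular near any point where all matrices of its generalized Jacobian are nonsingular. Lipschitz strongly monotone maps are regular on $\mathbb R^n$. So are $x-T(x)$, for a contraction $T$ in any norm, and $\min(x,Mx+q)$, for a P-matrix $M$.

Our standing assumption is that $x^0\in\mathbb R^n$, $R$, $\mu$ and $\kappa$ are given, and that
$$F:B(x^0,R)\to\mathbb R^n\ \text{ satisfies (2.2)},\qquad\|F(x^0)\|\le\mu R/4. \tag{2.3}$$
If $F$ is regular on $\mathbb R^n$, this holds for any $x^0$ once $R$ is large enough.

A *family* is a semialgebraic map $\Phi(p,x)=\Phi_p(x)\in\mathbb R^n$, defined for $p\in P\subset\mathbb R^d$, $d\ge1$, and $x\in B(x^0,R)$. The family is known to the method, and $\sigma$ denotes a bound for its size. In particular $d+2n\le\sigma$.

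Replacing $F(x)$ by $F(x^0+Rx)/(\mu R)$, and $\Phi$ likewise, does not change $\sigma$. We may thus work in the *normalized setting*, where $x^0=0$, $\mu=1$, and the cube is $Q=B(0,1)$. By Lemma 2.4 and (2.2), $F$ then has a unique zero $x^*$, and
$$\|x^*\|\le\tfrac14,\qquad\|x-x^*\|\le\|F(x)\|\le\kappa\|x-x^*\|\quad(x\in Q). \tag{2.4}$$

## 3. Two search procedures

We work in the normalized setting. For a given $\delta\ge0$ and an unknown $p^*\in P$, we assume that
$$\|F-\Phi_{p^*}\|\le\delta\ \text{ on }Q,\qquad\text{an evaluation at $x$ returns $y$ with }\|y-F(x)\|\le\delta. \tag{3.1}$$
The first procedure reduces the residual at a linear rate.

**Lemma 3.1** *Suppose that $\|F(z)\|\le\lambda$, $B(z,2\lambda)\subset Q$, $0<\rho\le\lambda$ and $50\delta\le\rho$. Then a point $x\in Q$ with $\|F(x)\|\le\rho$ can be found with $\mathrm{poly}(\sigma)\log(2\kappa\lambda/\rho)$ evaluations.*

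*Proof.* Put $\tau=\rho/50$ and $T=\kappa\lambda/\rho$. Divide $B(z,2\lambda)$ into equal cubical cells of side at most $\tau/\kappa$, so that the vertex set $X$ contains $z$ and has at most $(203T)^n$ points.

For $p\in P$, round each component of $\Phi_p(u)$, $u\in X$, down to a multiple of $\tau$. This gives a *table* $f:X\to\mathbb R^n$. Retain the distinct tables that satisfy
$$\|f(z)\|\le\lambda+2\tau,\qquad\|u-\bar u\|-3\tau\le\|f(u)-f(\bar u)\|\le\kappa\|u-\bar u\|+3\tau\quad(u,\bar u\in X).$$
The table $f^*$ of $p^*$ is among them.

Retained tables are bounded by $4\kappa\lambda=200T\tau$. Each is therefore determined by the truth values of the inequalities $\Phi_i(p,u)\ge j\tau$, where $i\le n$, $u\in X$ and $|j|\le200T+1$. Each inequality defines a set of parameters of size $\mathrm{poly}(\sigma)$. By Lemma 2.1(ii), the logarithm of the number of tables is at most $\mathrm{poly}(\sigma)\log(2T)$.

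Whenever an evaluation at $u$ returns $y$, discard the tables with $\|f(u)-y\|>3\tau$. This never discards $f^*$. It suffices to show that one evaluation can always either finish the search or discard at least half of the remaining tables.

If there is a $u\in X$ at which every vector $y$ would discard at least half, evaluate there. Otherwise, for each $u\in X$ there is a vector $g(u)$ such that more than half of the tables satisfy $\|f(u)-g(u)\|\le3\tau$. Any two of these majorities have a table in common, so
$$\|g(z)\|\le\lambda+5\tau,\qquad\|u-\bar u\|-9\tau\le\|g(u)-g(\bar u)\|\le\kappa\|u-\bar u\|+9\tau.$$
Extend $g$ multilinearly to the cells. Its value at a point of a cell is within $10\tau$ of its value at each vertex of that cell. Thus $g$ satisfies the first hypothesis of Lemma 2.4 with $\theta=31\tau$. Since $\lambda+5\tau<2\lambda-31\tau$, it has a zero, and some $u\in X$ has $\|g(u)\|\le10\tau$.

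Evaluate at this $u$. If $\|y\|\le16\tau$, then $\|F(u)\|\le\rho$ and we are done. Otherwise all tables of the majority at $u$ are discarded, because they satisfy $\|f(u)\|\le13\tau$. □

The second procedure is given a finite set $Z\subset\mathbb R$. It looks for a point that has a coordinate much farther from $Z$ than the size of its residual. Its cost does not depend on how close the coordinates of $x^*$ are to $Z$.

**Algorithm 3.2** *(Median search)*

*Step 1.* Given $A\ge3$, a set $Z\subset\mathbb R$ of at most $A$ points, and $\eta\ge50\delta$. Put $z=0$ and $\lambda=1/2$.

*Step 2.* If $\lambda\le\eta$, return the point $z$. Otherwise put $\rho=\max\{\eta,\lambda/(4\kappa A)\}$, and use Lemma 3.1 to find $x$ with $\|F(x)\|\le\rho$. If $\rho=\eta$, return the point $x$.

*Step 3.* Put $Z_i=Z\cap[x_i-A\rho,\,x_i+A\rho]$ for $i=1,\dots,n$. If some $Z_i$ is empty, return the triple $(x,\rho,i)$.

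*Step 4.* For each $i$ choose $z_i\in Z_i$ with at most half of $Z_i$ strictly on either side of it. Evaluate at $z=(z_1,\dots,z_n)$, obtaining $y$. Put $\lambda=\|y\|+\delta$ and go to Step 2.

**Lemma 3.3** *Algorithm 3.2 is well defined and stops after at most $\mathrm{poly}(\sigma)(\log A)^2\log(2\kappa)$ evaluations. It returns either a point with residual at most $\eta$, or a triple satisfying*
$$\|F(x)\|\le\rho,\qquad\eta<\rho\le\tfrac1{24},\qquad\operatorname{dist}(x_i,Z)>A\rho. \tag{3.2}$$

*Proof.* Lemma 3.1 applies in the first execution of Step 2, and on the first arrival at Step 3 we have $\rho=1/(8\kappa A)$.

Suppose that Step 4 is reached with $\rho\le1/(8\kappa A)$. By (2.4),
$$\|z-x^*\|\le(A+1)\rho\le\tfrac43A\rho\le\tfrac16,$$
so $z\in Q$. Clearly $\|F(z)\|\le\lambda$. If $\lambda>\eta$, then also $\|F(z)\|\ge\lambda-2\delta\ge\frac23\lambda$, and (2.4) gives
$$\lambda\le2\kappa A\rho\le\tfrac14,\qquad\|z-x^*\|\ge\frac{2\lambda}{3\kappa}. \tag{3.3}$$
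In particular $B(z,2\lambda)\subset Q$, so Step 2 can be carried out again.

Suppose that it produces $\bar x,\bar\rho$ and does not stop. Then $\bar\rho=\lambda/(4\kappa A)\le\rho/2$, and
$$\|\bar x-x\|+A\bar\rho\le\tfrac32\rho+\tfrac12A\rho\le A\rho.$$
Hence each new set $Z_i$ is contained in the old one. Moreover, (3.3) gives
$$\|z-\bar x\|\ge(\tfrac83A-1)\bar\rho>A\bar\rho.$$
For some $i$ the new interval therefore omits the median $z_i$, and $Z_i$ loses at least half of its points.

It follows that Step 4 is executed at most $n(1+\log A)$ times. Each execution of Step 2 costs at most $\mathrm{poly}(\sigma)\log(8\kappa^2A)$ evaluations. The properties of the output follow from the stopping rules. □

## 4. Finite termination for semialgebraic equations

In this section $F=\Phi_{p^*}$ and evaluations are exact. We again use the normalized setting. Let $V_0$ be the set of $p\in P$ for which
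$$\|\Phi_p(x)-\Phi_p(\bar x)\|\ge\|x-\bar x\|\qquad\text{for all }x,\bar x\in Q.$$
It has size $\mathrm{poly}(\sigma)$ and contains $p^*$.

Each function value imposes a secant condition on the parameter. For a nonsmooth family, such a condition need not lower the dimension of the set $V$ of parameters still under consideration. The values responsible for this come from the set
$$W(V)=\{(p,x)\in V\times Q:\ \Phi(q,x)=\Phi(p,x)\text{ for all }q\in V\text{ sufficiently near }p\}.$$
The next lemma shows that these values can be small only near finitely many points.

**Lemma 4.1** *Let $V\subset V_0$ have size $\mathrm{poly}(\sigma)$. Then there are $A$ with $3\le A\le2^{\mathrm{poly}(\sigma)}$ and a set $Z\subset\mathbb R$ of at most $A$ points such that*
$$\operatorname{dist}(x_i,Z)\le A\|\Phi(p,x)\|\qquad\text{for all }(p,x)\in W(V),\ i=1,\dots,n. \tag{4.1}$$

*Proof.* The set $W(V)$ has size $\mathrm{poly}(\sigma)$. Let $(p(t),x(t))$ be a curve in it, and put $y(t)=\Phi(p(t),x(t))$. Let $r(t)$ be the largest $r\in(0,1]$ such that $\Phi(q,x(t))=y(t)$ for all $q\in V$ with $\|q-p(t)\|<r$.

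The function $r$ is semialgebraic. At all but finitely many $t$, therefore, $r$ is continuous and $p,x,y$ are differentiable. Fix such a $t$. For $s$ near $t$ we have $\|p(t)-p(s)\|<r(s)$, and so $y(s)=\Phi(p(t),x(s))$. Since $p(t)\in V_0$,
$$\|y(s)-y(t)\|=\|\Phi_{p(t)}(x(s))-\Phi_{p(t)}(x(t))\|\ge\|x(s)-x(t)\|.$$
Thus $\|x'\|\le\|y'\|$. Apply Lemma 2.3 with $\xi=x_i$ and $v=\Phi(p,x)$, and take the union of the $n$ resulting sets. □

**Algorithm 4.2** *(A secant method for a semialgebraic family)*

*Step 1.* Let $V_0$ be as above. Put $k=0$.

*Step 2.* Take $A$ and $Z$ from Lemma 4.1 for $V=V_k$, and run Algorithm 3.2 with $\delta=\eta=0$. If it returns a point, return that point.

*Step 3.* Otherwise let $(x,\rho,i)$ be the returned triple. Evaluate $F(x)$ and put
$$V_{k+1}=\{p\in V_k:\ \Phi(p,x)=F(x)\}.$$
Increase $k$ by one and go to Step 2.

**Theorem 4.3** *Suppose that $F$ satisfies (2.3), belongs to a given family of size at most $\sigma$, and is evaluated exactly. Then Algorithm 4.2 returns the zero of $F$ after at most $\sigma^C\log(2\kappa)$ evaluations, where $C$ is an absolute constant.*

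*Proof.* Every $V_k$ contains $p^*$. For $k\le d$, the set $V_k$ is obtained from $V_0$ by at most $\sigma$ secant conditions. It has size $\mathrm{poly}(\sigma)$, so Step 2 is well defined.

We claim that in Step 3 the set $V_{k+1}$ has empty interior relative to $V_k$. If $p$ were an interior point, then $(p,x)\in W(V_k)$ and $\Phi(p,x)=F(x)$. By (4.1) we would have $\operatorname{dist}(x_i,Z)\le A\|F(x)\|\le A\rho$, contrary to (3.2).

Consequently $S=V_k\setminus V_{k+1}$ is nonempty and $V_{k+1}\subset\overline S\setminus S$. A nonempty semialgebraic set satisfies $\dim(\overline S\setminus S)<\dim S$ [2, §2.8]. Hence $\dim V_{k+1}<\dim V_k$.

Step 3 can therefore be executed at most $d$ times. The algorithm stops in Step 2, with a point of residual zero. By Lemma 3.3 and the bound $\log A\le\mathrm{poly}(\sigma)$, each of the at most $d+1$ searches costs $\mathrm{poly}(\sigma)\log(2\kappa)$ evaluations. □

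Since an exact zero can be recognized, advance knowledge of the family and of the constants can be removed. A *program of length $s\ge n$* is a list of $s$ instructions. Each produces a real constant, or applies one of $+,-,\times,/,\sqrt{\ },\max$ to inputs or earlier results. The last $n$ results form the output.

**Corollary 4.4** *There is a single method, given only $n$ and exact values of $F$, with the following property. If $F$ is computed on all of $\mathbb R^n$ by a program of length $s$ and satisfies (2.2) there, then the method returns its zero after $(s+\log 2\kappa)^{O(1)}$ evaluations.*

*Proof.* Let $t\ge\max\{n,2\}$. Apart from the values of the constants, there are $2^{O(t\log t)}$ programs of length at most $t$. Take the constants and the index of the program as parameters, and retain those for which the program is defined on all of $\mathbb R^n$. With the intermediate results as quantified variables, Lemma 2.1(i) shows that this family has size $\mathrm{poly}(t)$.

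We may suppose that $F(0)\ne0$. Compute $m=\|F(e_1)-F(0)\|$, where $e_1$ is the first unit vector, so that $\mu\le m\le\kappa\mu$. For successive integers $t$, run Algorithm 4.2 with the above family and with
$$x^0=0,\qquad\mu_t=2^{-t}m,\qquad\kappa_t=4^t,\qquad R=4\|F(0)\|/\mu_t.$$
Abandon a run if a step is undefined or the bound of Theorem 4.3 is exceeded, and test any returned point by one evaluation. Each run costs $\mathrm{poly}(t)$ evaluations. It succeeds as soon as $t\ge\max\{s,\log\kappa\}$. □

Finite termination does not require injectivity. The next theorem covers, for semialgebraic maps, the nonsingularity assumption of [16] and the V-shaped zeros of [15, Theorem 3.3]. Recall that the B-differential $\partial_BF(x)$ is the set of limits of Jacobians at points of differentiability tending to $x$.

**Theorem 4.5** *In Theorem 4.3, replace (2.2) by the assumption that $F$ has a zero $x^*$ in $B(x^0,R)$ and that, throughout this cube,*
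$$\mu\|x-x^*\|\le\|F(x)\|\le\kappa\mu\|x-x^*\|,\qquad\liminf_{\bar x\to x}\frac{\|F(\bar x)-F(x)\|}{\|\bar x-x\|}\ge\mu. \tag{4.2}$$
*Then $x^*$ can be found exactly with $(3\kappa)^n\,\mathrm{poly}(\sigma)\log(2\kappa)$ evaluations.*

*If a semialgebraic map $F$ is Lipschitz near a zero $x^*$ and all matrices in $\partial_BF(x^*)$ are nonsingular, then these assumptions hold, with suitable $\mu,\kappa,R$, for all $x^0$ sufficiently near $x^*$.*

*Proof.* Normalize as before, so that (2.4) holds. If $\|F(z)\|\le\lambda$, divide $B(z,\lambda)$ into $\lceil2\kappa\rceil^n$ equal cubes. The centre of one containing $x^*$ has residual at most $\lambda/2$. Repetitions of this search stay in $B(z,2\lambda)$ and replace Lemma 3.1. The rest of the proof of Lemma 3.3 uses only (2.4).

Define $V_0$ by requiring the second condition of (4.2) for $\Phi_p$. In the proof of Lemma 4.1, the identity $y(s)=\Phi_{p(t)}(x(s))$ still gives $\|x'\|\le\|y'\|$. The proof of Theorem 4.3 now yields the first assertion.

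For the second, upper semicontinuity of $\partial_BF$ gives $\mu>0$ such that $\|Mh\|\ge2\mu\|h\|$ for all $h$, all $x$ near $x^*$ and all $M\in\partial_BF(x)$. At these points $F$ is semismooth [3]. Thus $F(x+h)=F(x)+F'(x;h)+o(\|h\|)$, and $F'(x;h)=\lim M_jh$ for any $M_j\in\partial_BF(x+t_jh)$ with $t_j\downarrow0$ [17]. Hence $\|F'(x;h)\|\ge2\mu\|h\|$. Together with Lipschitz continuity, this proves (4.2) in a neighbourhood of $x^*$. Finally, $F(x^0)\to0$ as $x^0\to x^*$. □

We close this section by showing that the dependence on $\kappa$ in Theorem 4.3 is optimal, and that the dependence on $\sigma$ must be at least linear. The scalar family
$$\Phi(p,x)=a+bx+\sum_{l=1}^{4m+3}c_l|x-t_l| \tag{4.3}$$
has size $O(m)$. It contains all continuous piecewise linear functions with at most $4m+3$ breakpoints.

**Theorem 4.6** *Let $\kappa\ge10$. Suppose that a method finds the exact zero of every member of (4.3) that satisfies (2.3) with $x^0=0$ and $\mu=R=1$. Then on some such member it makes more than $m\lfloor\log(\kappa/5)\rfloor$ evaluations.*

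*Proof.* Put $j=\lfloor\log(\kappa/5)\rfloor$. We construct $F$ while the method runs, in $m$ stages of at most $j$ evaluations. At the start of a stage there is an open interval $J$, with midpoint $c$ and length $\ell$, that contains no point evaluated so far. The function has been fixed outside $J$, and its values at the ends of $J$ are $\mp3\ell/2$. Initially $J=(-\frac1{12},\frac1{12})$, and $F(x)=x+\frac16\operatorname{sign}x$ outside $J$.

During the stage we maintain an open interval $G$, at first equal to $J$. When a point of $G$ is evaluated, replace $G$ by the longer of its two parts. Within $J$, put $F(x)=x-c-\ell$ to the left of $G$ and $F(x)=x-c+\ell$ to the right.

At the end of the stage, $G$ has length $g\ge2^{-j}\ell$, and $|F|$ at its ends lies between $\ell/2+g$ and $3\ell/2$. Take the middle third of $G$ as the next $J$, with end values $\mp g/2$, and interpolate linearly on the outer thirds. The new slopes lie between $3$ and $\frac92\,2^j\le\kappa$. The stage contributes at most four breakpoints, namely the ends of the old $J$ and of $G$.

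After $m$ stages, put the zero at any point of the middle third of $J$ and interpolate linearly. The last two slopes lie in $[\frac94,\frac92]$. All functions obtained in this way belong to (4.3), satisfy (2.3) and agree with every answer given, but their zeros are different. □

## 5. Inexact data and composite semismooth equations

We return to the normalized setting and to assumption (3.1). We now suppose that $\Phi$ is continuous on $P\times Q$, and that
$$0<\delta\le\tfrac1{2500},\qquad\eta=\sqrt\delta,\qquad K=3d.$$
The map $F$ need not be semialgebraic, and the maps $\Phi_p$ need not be regular.

An inexact secant condition does not in general lower the dimension of the parameter set. We shall use approximate linear dependence of parameter gradients in place of dimension. First we define approximate inverses $g=(g_1,\dots,g_n)$ by a formula of McShane's type [12]:
$$g_i(p,u)=\min\Big\{1,\ \min_{x\in Q}\big(x_i+\|\Phi_p(x)-u\|\big)\Big\},\qquad p\in P,\ u\in\mathbb R^n.$$
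These functions have size $\mathrm{poly}(\sigma)$, take values in $[-1,1]$, and are 1-Lipschitz in $u$. Furthermore, for $x\in Q$,
$$\|g(p,u)-x\|\le4\delta\qquad\text{if }\ \|\Phi_p-F\|\le2\delta\text{ on }Q\ \text{ and }\ \|u-F(x)\|\le2\delta. \tag{5.1}$$
Indeed, the point $x$ itself gives $g_i\le x_i+4\delta$. For any $\bar x\in Q$,
$$\bar x_i+\|\Phi_p(\bar x)-u\|\ge\bar x_i+\|\bar x-x\|-4\delta\ge x_i-4\delta.$$

We call $a\in\mathbb R^d$ a *parameter gradient* of $g_i$ at $(p,u)$ if there is $b\in\mathbb R^n$ such that
$$g_i(q,w)=g_i(p,u)+a^{\mathrm T}(q-p)+b^{\mathrm T}(w-u)+o(\|q-p\|+\|w-u\|)$$
as $(q,w)\to(p,u)$ in $P\times\mathbb R^n$. This relation between $a,p,u$ has size $\mathrm{poly}(\sigma)$. Necessarily $\|b\|_1\le1$, so along a curve that is differentiable at this point,
$$|(g_i(p,u))'-a^{\mathrm T}p'|\le\|u'\|. \tag{5.2}$$

Let $1\le k\le K$, and let vectors $x^j,y^j$ and indices $i_j$ be given for $1\le j<k$. For $i\le n$, let $W_{k,i}$ be the set of tuples
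$$\big(p;\ u,a;\ (u^j,a^j)_{j<k};\ (w^l,b^l)_{l\le K}\big)$$
with the following properties:

- $a$ is a parameter gradient of $g_i$ at $(p,u)$;
- each $a^j$ is a parameter gradient of $g_{i_j}$ at $(p,u^j)$;
- each $b^l$ is a parameter gradient of some component of $g$ at $(p,w^l)$;
- for some $\alpha_j,\beta_l\in[-1,1]$,
$$a=\eta^{-1}\sum_{j<k}\alpha_ja^j+\eta\sum_{l\le K}\beta_lb^l. \tag{5.3}$$

On this set define
$$v=\Big(u;\ \ \eta^{-1}\big(u^j-y^j,\ g_{i_j}(p,u^j)-x^j_{i_j}\big)_{j<k};\ \ \eta\big(w^l,\ g(p,w^l)\big)_{l\le K}\Big).$$

**Lemma 5.1** *There are $A_k$ with $1\le A_k\le2^{\mathrm{poly}(\sigma)}$ and a set $Z^k\subset\mathbb R$ of at most $A_k$ points such that, for every $i$,*
$$\operatorname{dist}(g_i(p,u),Z^k)\le A_k\|v\|\qquad\text{on }W_{k,i}.$$

*Proof.* Put $\xi=g_i(p,u)$. The maps $\xi$ and $v$ on $W_{k,i}$ have size $\mathrm{poly}(\sigma)$, independently of $\delta$. Along a curve, except at finitely many points, (5.2) and (5.3) give
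$$\begin{aligned}|\xi'|&\le\|u'\|+\eta^{-1}\sum_{j<k}|(a^j)^{\mathrm T}p'|+\eta\sum_{l\le K}|(b^l)^{\mathrm T}p'|\\&\le\|u'\|+\eta^{-1}\sum_{j<k}\big(\|(u^j)'\|+|(g_{i_j}(p,u^j))'|\big)+\eta\sum_{l\le K}\big(\|(w^l)'\|+\|(g(p,w^l))'\|\big)\\&\le\|v'\|_1.\end{aligned}$$
Apply Lemma 2.3 and take the union over $i$. □

**Algorithm 5.2** *(A secant method for inexact data)*

*Step 1.* Put $k=1$.

*Step 2.* Take $A_k$ and $Z^k$ from Lemma 5.1. Run Algorithm 3.2 with $A=5A_k$, $Z=Z^k$ and $\eta=\sqrt\delta$. If it returns a point, return that point.

*Step 3.* Otherwise call the returned triple $(x^k,\rho_k,i_k)$, and evaluate at $x^k$ to obtain $y^k$. Increase $k$ by one and go to Step 2.

**Theorem 5.3** *In the normalized setting, suppose that (3.1) holds for a continuous family of size at most $\sigma$, with $0<\delta\le1/2500$. Then Algorithm 5.2 returns $x\in Q$ with $\|F(x)\|\le\sqrt\delta$ after at most $\mathrm{poly}(\sigma)\log(2\kappa)$ evaluations. This bound is independent of $\delta$.*

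*Proof.* Since $\eta\ge50\delta$, Lemma 3.3 applies. It suffices to show that Step 3 cannot be executed $K$ times. Suppose that it is.

We first choose a parameter at which enough gradients exist. By continuity of $\Phi$ and compactness of $Q$, there is a semialgebraic open neighbourhood $U$ of $p^*$ in $P$ such that $\|\Phi_p-F\|\le2\delta$ on $Q$ for all $p\in U$. Decompose $U$ into $C^1$ cells, and remove from a cell of largest dimension the closures of all the others. This leaves a nonempty $C^1$ manifold $M$ that is open in $P$.

On $M\times\mathbb R^n$, the map $g$ is $C^1$ outside a semialgebraic set of dimension less than $\dim M+n$. Fix $p\in M$ over which the fibre of this set has dimension less than $n$. All components of $g$ then have parameter gradients at $(p,u)$ for a dense set of $u$.

For $l=1,\dots,K$, choose $u^l$ in this dense set with $\|u^l-y^l\|\le\delta$. Let $a^l$ be a parameter gradient of $g_{i_l}$ at $(p,u^l)$. By (5.1) and (3.2),
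$$\|g(p,u^l)-x^l\|\le4\delta,\qquad\|u^l\|\le\rho_l+2\delta\le2\rho_l\le1. \tag{5.4}$$

Next we find an approximate linear dependence among the $a^l$. The set $S=\{\sum_lt_la^l:|t_l|\le1\}$ is a symmetric convex body in its linear span, which has dimension at most $d$. There are more than $\eta^{-K}$ integer vectors with $0\le m_l\le\eta^{-1}$, and the corresponding sums $\sum_lm_la^l$ lie in $\eta^{-1}S$.

Suppose that no two of these vectors gave sums differing by an element of $\eta S$. Then the translates of $\frac\eta2S$ by the sums would be disjoint and contained in $(\eta^{-1}+\frac\eta2)S$. By comparison of volumes, their number would be at most
$$(1+2\eta^{-2})^d\le\eta^{-3d}=\eta^{-K},$$
which is false. Hence there are integers $m_l$, not all zero, with $|m_l|\le\eta^{-1}$ and $\sum_lm_la^l\in\eta S$. Let $k$ be the last index with $m_k\ne0$. Division by $m_k$ gives
$$a^k=\eta^{-1}\sum_{j<k}\alpha_ja^j+\eta\sum_{l\le K}\beta_la^l,\qquad|\alpha_j|,|\beta_l|\le1.$$

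Thus the tuple $\big(p;\,u^k,a^k;\,(u^j,a^j)_{j<k};\,(u^l,a^l)_{l\le K}\big)$ belongs to $W_{k,i_k}$. Points from later iterations may be used here, because the $w^l$ are free variables in the definition of that set.

By (5.4) and $\eta<\rho_k$, this tuple has $\|v\|\le\max\{2\rho_k,4\eta\}\le4\rho_k$. Lemma 5.1 now gives
$$\operatorname{dist}(x^k_{i_k},Z^k)\le4\delta+4A_k\rho_k\le5A_k\rho_k,$$
which contradicts (3.2). □

We now drop the normalization and consider composite maps
$$F=\Psi_m\circ G_m\circ\dots\circ\Psi_1\circ G_1. \tag{5.5}$$
The $G_j$ are unknown maps between Euclidean spaces, with locally Lipschitz derivatives. The $\Psi_j$ are known Lipschitz semialgebraic maps. Such an $F$ is semismooth, as a composition of semismooth maps.

The componentwise minimum, the Fischer–Burmeister map, and the projections onto the orthant, the second order cone and the semidefinite cone are admissible choices of $\Psi_j$. By Lemma 2.1(i), each has size polynomial in its dimension. In particular, (5.5) includes the three reformulations of the nonlinear complementarity problem in [15, Section 5] when the data have locally Lipschitz derivatives.

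The following approximation property is familiar from [8, 19].

**Lemma 5.4** *Let $F$ have the form (5.5), and let $\sigma_0$ bound $n$, $m$ and the sizes of the $\Psi_j$. Let $\Phi$ be the family obtained by replacing each $G_j$ by an arbitrary affine map. Then $\Phi$ is continuous and has size $\mathrm{poly}(\sigma_0)$. There is $\gamma>0$ such that*
$$\text{for each }B(x,r)\subset B(x^0,R)\text{ there is }p\text{ with }\|F-\Phi_p\|\le\gamma r^2\text{ on }B(x,r). \tag{5.6}$$
*The constant $\gamma$ depends only on Lipschitz constants of the $\Psi_j$, and on bounds and Lipschitz constants for the $G_j'$ on convex sets containing the intermediate values of $F$.*

*Proof.* Continuity is clear. The bound on the size follows from Lemma 2.1(i), with the intermediate values as quantified variables.

Let $F_0$ be the identity, let $F_j=\Psi_j\circ G_j\circ F_{j-1}$, and let $L_j$ be a Lipschitz constant of $F_j$ on $B(x^0,R)$. Replace each $G_j$ by its linearization at $F_{j-1}(x)$. By induction, the resulting error in $F_j$ on $B(x,r)$ is at most $\gamma_jr^2$, where $\gamma_0=0$ and
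$$\gamma_j=\operatorname{Lip}(\Psi_j)\Big(\tfrac12\operatorname{Lip}(G_j')L_{j-1}^2+\gamma_{j-1}\sup\|G_j'\|\Big).$$
Any positive $\gamma\ge\gamma_m$ will do. □

For $x$ with $F(x)\ne0$, put $r=4\|F(x)\|/\mu$. Normalize the problem on $B(x,r)$ and apply Algorithm 5.2 with $\delta=\gamma r/\mu$. Denote the result, in the original coordinates, by $\mathcal S(x)$. If $F(x)=0$, put $\mathcal S(x)=x$.

**Algorithm 5.5** *(A secant method for composite equations)*

*Step 1.* Given $x^0,\mu,\kappa,\gamma$ and the family $\Phi$. Put $k=0$.

*Step 2.* Put $x^{k+1}=\mathcal S(\mathcal S(x^k))$.

*Step 3.* Increase $k$ by one and go to Step 2.

**Theorem 5.6** *Suppose that $F$ is evaluated exactly and satisfies (2.3). Suppose also that (5.6) holds for a continuous family of size at most $\sigma$, as it does for the maps (5.5). If*
$$\gamma\|F(x^0)\|\le2^{-14}\mu^2,$$
*then Algorithm 5.5 is well defined, uses at most $\mathrm{poly}(\sigma)\log(2\kappa)$ values of $F$ per step, and converges Q-quadratically to $x^*$. For all $k\ge0$,*
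$$\|F(x^{k+1})\|\le\frac{64\gamma}{\mu^2}\|F(x^k)\|^2,\qquad\|x^{k+1}-x^*\|\le\frac{64\gamma\kappa^2}{\mu}\|x^k-x^*\|^2.$$
*In particular, for $0<\varepsilon\le1/4$, the residual is reduced to $\varepsilon\|F(x^0)\|$ with $\mathrm{poly}(\sigma)\log(2\kappa)\log\log(1/\varepsilon)$ values.*

*Proof.* Put $s(x)=64\gamma\|F(x)\|/\mu^2$ and $r(x)=4\|F(x)\|/\mu$. Suppose that
$$s(x)\le2^{-8},\qquad B(x,r(x))\subset B(x^0,R). \tag{5.7}$$
This holds for $x=x^0$. We may assume that $F(x)\ne0$.

Restricting the family to $B(x,r(x))$ raises its size by at most one. After normalization, (5.6) gives (3.1) with $\delta=s(x)/16\le2^{-12}$. By Theorem 5.3, the point $\bar x=\mathcal S(x)$ is found with the stated number of values and satisfies
$$\|F(\bar x)\|\le\mu\,r(x)\sqrt\delta=\sqrt{s(x)}\,\|F(x)\|.$$
Hence $s(\bar x)\le s(x)^{3/2}$. By (2.2),
$$\|\bar x-x\|+r(\bar x)\le\big(\|F(x)\|+5\|F(\bar x)\|\big)/\mu\le r(x),$$
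so $\bar x$ again satisfies (5.7).

Two applications give $s(x^{k+1})\le s(x^k)^{9/4}\le s(x^k)^2$. This is the first estimate, and the second follows from (2.2). Finally, $\|F(x^k)\|\le2^{-8(2^k-1)}\|F(x^0)\|$, which gives the total number of values. □

No modulus of semismoothness enters Theorem 5.6. A statement of this kind is false for the semismooth Newton method. Consider
$$F(x)=x+2\max\{-a,\min\{x,a\}\},\qquad a>0.$$
These functions form a continuous family. They have $\mu=1$ and $\kappa=3$, and they satisfy (5.6) with every $\gamma>0$. From any $x$ with $|x|>a$, Newton's method moves to $-2a\operatorname{sign}x$ and then cycles. So does the modified secant method of [15, Algorithm 4.2]. Their regions of convergence shrink to a point as $a\to0$, whereas the bounds of Theorems 4.3 and 5.6 do not depend on $a$.

## 6. Final remarks

Measured in function values, regular semialgebraic equations behave like linear systems: they can be solved exactly at a cost bounded in advance. Regular composite equations behave like smooth ones: they admit quadratic convergence, at a fixed cost per step, under a condition of Kantorovich type. In both cases that cost is polynomial in the size of the family and logarithmic in the condition number.

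These results concern the number of evaluations. The algorithms use quantifier elimination and exponentially large tables, and we do not propose them for computation as they stand. We have not optimized the exponent in Theorem 4.3; by Theorem 4.6 it is at least one. We do not know whether the factor $(3\kappa)^n$ in Theorem 4.5 is necessary. Our theorems make no assertion about semismooth maps that neither belong to a semialgebraic family nor admit the approximations assumed in section five.
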